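# A Short Convergence Proof for Standard and Quasi-Standard Stochastic Power Control Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—Luo, Ulukus, and Ephremides gave two main convergence theorems for stochastic power control (PC). Both concern a feasible problem with a standard interference function, which is estimated with noise and bias that grow at most linearly in the powers. In this paper, both theorems are derived from one elementary drift inequality. The power vector is split into a running average of the true interference, measured in a maximum norm, and a running average of the estimation error, measured in the Euclidean norm. No differential equation, smoothed norm, or separate boundedness argument is needed.

Let the step sizes $\alpha(n)$ have infinite sum, and let $\beta(n)$ be the bias level. If $\sum\alpha(n)^2$ and $\sum\alpha(n)\beta(n)^2$ are finite, the powers converge to the optimal vector with probability one. If $\alpha(n)$ and $\beta(n)^2$ are eventually at most $\alpha^*$, the asymptotic probability of an error exceeding a fixed size is $O(\alpha^*)$. The Lipschitz condition of the original theorems is not used.

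**Index Terms**—Lyapunov function, standard interference function, stochastic approximation, stochastic power control.

## I. INTRODUCTION

A transmitter in a wireless network should spend no more power than its signal-to-interference target requires, and it should find that power from local measurements. Distributed power control (PC) algorithms such as [1] do this when the interference is known exactly. They were unified in [2], where the iteration $p(n+1)=I(p(n))$ was shown to reach the smallest feasible power vector $p^*$ for every feasible *standard* interference function $I$. Noisy measurements were treated in [3] for matched filter receivers. Luo, Ulukus, and Ephremides [4] then considered general standard functions, with unbiased or biased estimates. Their main results are convergence with probability one [4, Theorem 1] and an error bound for slowly decreasing or fixed step sizes [4, Theorem 4].

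The first result is derived in [4], following [5], from a Lyapunov function with gradient $p-I(p)$. For smooth $I$, such a function exists only if the Jacobian of $I$ is symmetric, so that argument does not reach every standard function (see Section IV-A). The second result is obtained through scaled and limiting differential equations, with the main steps referred to [6].

The simplest related proofs that we know concern contractions. A standard function need not be a contraction, and the two notions are compared in [7]. Three methods are available in the contractive case.

- In [8], a running average of the noise is subtracted from the iterate. Boundedness is proved first by a rescaling argument, and the iterate is then trapped in a sequence of shrinking boxes.
- In [9], the squared norm is replaced by a Moreau envelope. Its smoothness and approximation properties are established, and a gradient estimate gives a drift inequality. This route also yields probability one convergence [10].
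- Noise averaging, also used in [11], was recently shown by Chandak [12] to give a drift inequality for the auxiliary iterate without smoothing. The averaged noise is then estimated separately by unrolling its recursion, and an induction keeps the iterates under control. The results are mean-square and concentration bounds for step sizes of order $1/n$.

In this paper, we prove both main results of [4] with a shorter chain of reasoning. The closest earlier work is [12]. We use the same splitting of the iterate as [8], [11], [12], and our inequality (17) is the counterpart of the drift inequality in [12]. The simplification is to put the squared Euclidean norm of the averaged noise *into* the Lyapunov function. Adding the energies of two coupled recursions is a familiar device in stability theory. Here it makes the estimate close in a single step, so the boundedness stage of [8], the smoothing of [9], and the unrolling and induction of [12] are all unnecessary. The lack of a contraction is handled by measuring distance to a small box around $p^*$. The only theorem we quote is that a nonnegative supermartingale converges to a finite limit with probability one [13].

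Section II sets out the assumptions. Section III states two lemmas and the two theorems. Section IV gives examples and an extension to clipped powers, and Section V concludes. Complete proofs are in the appendices.

## II. STOCHASTIC PC ALGORITHMS AND THEIR ASSUMPTIONS

There are $K$ users. Vector inequalities and the positive part $x^+$ are taken componentwise. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $\mathbf 1$ for the all-ones vector.

*Definition 1 ([2]):* A function $I:\mathbb R_+^K\to\mathbb R^K$ is *standard* if it has the following properties.

- Positivity: $I(p)>0$.
- Monotonicity: $I(p)\ge I(p')$ whenever $p\ge p'$.
- Scalability: $I(\eta p)<\eta I(p)$ whenever $\eta>1$.

Throughout the paper, $I$ is standard and the problem is *feasible*, meaning that $p\ge I(p)$ for some $p\ge0$. The componentwise infimum $p^*$ of the feasible vectors satisfies

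$$p^*=I(p^*)>0. \tag{1}$$

Indeed, $I(p^*)\le I(p)\le p$ for every feasible $p$, so $I(p^*)\le p^*$. By monotonicity, $I(p^*)$ is then feasible, so $p^*\le I(p^*)$.

The stochastic PC algorithm is

$$p(n+1)=(1-\alpha(n))p(n)+\alpha(n)\tilde I(n), \tag{2}$$

where $\tilde I(n)$ estimates $I(p(n))$, the step sizes $\alpha(n)\ge0$ are deterministic, and $p(0)$ is deterministic or square integrable. Let $E_n$ denote expectation given the history $p(0),\tilde I(0),\dots,\tilde I(n-1)$.

*Definition 2:* The estimates are *quasi-standard* if there are constants $K_2,K_3$ and a deterministic sequence $0\le\beta(n)\le1$ for which the following hold.

- Mean condition: with $g(n)$ determined by the history,
$$\tilde I(n)=I(p(n))+g(n)+w(n),\qquad E_n[w(n)]=0. \tag{3}$$
- Bias condition:
$$\|g(n)\|\le\beta(n)K_3(1+\|p(n)\|). \tag{4}$$
- Growing condition:
$$E_n[\|w(n)\|^2]\le K_2(1+\|p(n)\|^2). \tag{5}$$

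The estimates are *standard* if these conditions hold with $\beta(n)\equiv0$.

These are the conditions of [4, Definitions 2 and 3], with the Lipschitz condition removed.¹ The expectations in [4] are written as conditional on $p(n)$. We read them as conditional on the history. The two agree when fresh noise is drawn at each update, and the martingale arguments of [4] and [6] require this reading.

The algorithm in [4] is defined only while $p(n)\ge0$, although a noisy update may leave that region. We set $I(p)=I(p^+)$ for all $p\in\mathbb R^K$, so a user with a negative state stays silent. This changes nothing when the iterates are nonnegative. Clipping the state itself is treated in Section IV-C.

¹ Measurability of $I$ is automatic. If $p/\eta\le p'\le\eta p$ with $\eta>1$, then $I(p)/\eta\le I(p')\le\eta I(p)$. Hence $I$ is continuous on each relatively open face of the orthant.

## III. CONVERGENCE OF THE STOCHASTIC PC ALGORITHMS

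We first measure the power of user $i$ in units of $p_i^*$. This change of units preserves Definition 1 and (2), alters only the constants in Definition 2, and changes distances by bounded factors. In the lemmas and proofs, we therefore take $p^*=\mathbf 1$.

### A. Contraction Toward a Box

Fix $0<\delta<1$, and define

$$d(p)=\big(\|p-\mathbf 1\|_\infty-\delta\big)^+. \tag{6}$$

This is the maximum-norm distance from $p$ to the box of radius $\delta$ around the optimum. The function $d$ is convex, and

$$d(q+z)\le d(q)+\|z\|. \tag{7}$$

*Lemma 1:* There is a constant $0<c\le1/2$, depending only on $I$ and $\delta$, such that

$$d(I(p))\le(1-c)\,d(p)\qquad\text{for all }p\in\mathbb R^K. \tag{8}$$

Appendix A proves this by comparing $p$ with multiples of $p^*$, a device that appears in [2] and [4, Appendix A].

### B. The Drift Inequality

The maximum norm suits the interference function, while the Euclidean norm suits zero-mean noise. We therefore give each its own part of the iterate. Suppose that $\alpha(n)\le1$ for $n\ge N$. Starting from $q(N)=p(N)$ and $z(N)=0$, let

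$$
\begin{aligned}
q(n+1)&=(1-\alpha(n))q(n)+\alpha(n)I(p(n)),\\
z(n+1)&=(1-\alpha(n))z(n)+\alpha(n)\big(g(n)+w(n)\big).
\end{aligned} \tag{9}
$$

Then $p(n)=q(n)+z(n)$ for $n\ge N$. Define

$$V(n)=c\,d(q(n))^2+2\|z(n)\|^2,\qquad \rho(n)=\alpha(n)^2+\alpha(n)\beta(n)^2. \tag{10}$$

*Lemma 2:* Suppose that the estimates are quasi-standard. There is a constant $C\ge1$, depending only on $I,\delta,K_2,K_3$, such that for $n\ge N$ the variable $V(n)$ is integrable,

$$d(p(n))^2\le\frac{2}{c}V(n),\qquad 1+\|p(n)\|^2\le C(1+V(n)), \tag{11}$$

and

$$E_n[V(n+1)]\le(1-c\alpha(n))V(n)+C\rho(n)(1+V(n)). \tag{12}$$

The proof is in Appendix B. In one step, the averaged error adds at most $\alpha(n)\|z(n)\|^2$ to the first term of $V$. Averaging removes twice that amount from the second term, so the sum has a negative drift.

Minimizing $c\,d(q)^2+2\|z\|^2$ over all splittings $p=q+z$ would give a Moreau envelope, as in [9]. Since (9) already supplies a splitting, no property of that envelope is needed.

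### C. Probability One Convergence

*Theorem 1:* Let $I$ be standard, the problem feasible, and the estimates quasi-standard. If

$$\sum_n\alpha(n)=\infty,\qquad\sum_n\alpha(n)^2<\infty,\qquad\sum_n\alpha(n)\beta(n)^2<\infty, \tag{13}$$

then $p(n)\to p^*$ with probability one.

Appendix C contains the proof. For standard estimates, the last condition in (13) is void. For quasi-standard estimates, it follows from the condition $\sum\alpha(n)\beta(n)<\infty$ of [4], because $\beta(n)\le1$. Thus Theorem 1 contains both parts of [4, Theorem 1].

### D. Convergence in Probability

Taking expectations in (12) covers step sizes that are fixed or decrease slowly.

*Theorem 2:* Let $I$ be standard, the problem feasible, and the estimates quasi-standard. Suppose that $\sum_n\alpha(n)=\infty$, and that for some $\alpha^*>0$ we have $\alpha(n)\le\alpha^*$ and $\beta(n)\le\sqrt{\alpha^*}$ for all large $n$.

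a) For every $\epsilon>0$ there is a constant $K_8$, depending only on $\epsilon,I,K_2,K_3$, such that

$$\limsup_{n\to\infty}P\big(\|p(n)-p^*\|\ge\epsilon\big)\le K_8\alpha^*. \tag{14}$$

b) There are constants $\alpha_0>0$ and $K_7$, depending only on $I,K_2,K_3$, such that if $\alpha^*\le\alpha_0$, then

$$\limsup_{n\to\infty}E[\|p(n)\|^2]\le K_7. \tag{15}$$

Appendix D contains the proof. Part a) is [4, Theorem 4]. The condition $\sum\alpha(n)=\infty$ is not written in that theorem, but it holds in the setting of [4, Section III-C], where $\sum\alpha(n)^2$ or $\sum\alpha(n)\beta(n)$ diverges. If also $\alpha(n)\to0$ and $\beta(n)\to0$, then $\alpha^*$ is arbitrary, and $p(n)\to p^*$ in probability.

Part b) is the intermediate result [4, Theorem 3], with the smallness of $\alpha^*$ made explicit as in [6]. Here it is a by-product and is not needed for part a). Section IV-B shows that neither of these two conditions can be omitted.

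## IV. EXAMPLES AND AN EXTENSION

### A. Standard Functions Without a Potential or a Contraction Factor

The function $I(p)=(1+p_2/2,\;1)$ is standard and Lipschitz, with $p^*=(3/2,1)$. A function with gradient $p-I(p)$ would have mixed second derivatives $-1/2$ and $0$, so none exists. The same obstruction arises for matched filter receivers whenever the normalized cross gains are asymmetric.

For $K=1$, the function $I(p)=(1+\min(p,1)^2)/2$ is positive, nondecreasing, and Lipschitz, and $I(p)/p$ is strictly decreasing. It is therefore standard, with $p^*=1$. However,

$$\frac{|I(p)-1|}{|p-1|}=\frac{1+p}{2}\to1\qquad\text{as }p\uparrow1.$$

Thus $I$ is not a contraction in any norm, even toward $p^*$, and Lemma 1 would be false with $\delta=0$.

### B. The Step-Size Conditions in Theorem 2

Let $K=1$ and $I\equiv1$. With exact estimates, $p(0)=2$, and $\alpha(n)=2^{-n-1}$, the error $p(n)-1=\prod_{k<n}(1-\alpha(k))$ has a positive limit. The step sizes eventually lie below every $\alpha^*>0$, so (14) fails without $\sum\alpha(n)=\infty$.

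Next, take $p(0)=1$, $\alpha(n)=1/2$, and $\tilde I(n)=1+\theta(n)p(n)$. Let the $\theta(n)$ be independent, equal to $-1$ with probability $4/5$ and to $4$ with probability $1/5$. These estimates are standard, and

$$p(n+1)=\tfrac12\big[1+(1+\theta(n))p(n)\big]>0.$$

Hence $E[p(n+1)^2]\ge\frac54E[p(n)^2]$, and (15) fails without a smallness condition on $\alpha^*$.

### C. Clipped Powers

Suppose that, after each update (2), the power of user $i$ is clipped to a fixed closed interval containing $p_i^*$, such as $[0,\infty)$. In normalized units, clipping replaces the updated vector $p$ by $\mathbf 1+\Lambda(p-\mathbf 1)$, where $\Lambda$ is a random diagonal matrix with entries in $[0,1]$. After each step of (9), replace $q$ by $\mathbf 1+\Lambda(q-\mathbf 1)$ and $z$ by $\Lambda z$. This preserves $p=q+z$ and increases neither $d(q)$ nor $\|z\|$. Lemma 2, and with it both theorems, therefore holds for the clipped algorithm.

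## V. CONCLUSION

Both main convergence theorems of [4] follow from the drift inequality (12). That inequality rests on two facts: a feasible standard interference function contracts the distance to each small box around the optimum, and averaging dissipates the Euclidean energy of the estimation error. The same argument removes the Lipschitz condition, weakens the summability condition on the bias, and covers clipping to intervals that contain the optimal powers.

## APPENDIX A
## PROOF OF LEMMA 1

Scalability and positivity give $I(tp)\le tI(p)$ for $t\ge1$ and $I(tp)\ge tI(p)$ for $0\le t\le1$. Both inequalities are strict when $t\ne1$. Since $I(\mathbf 1)=\mathbf 1$, we can choose $0<\kappa\le1/2$ so small that

$$
\begin{gathered}
I((1+\delta)\mathbf 1)\le(1-\kappa)(1+\delta)\mathbf 1,\\
(1-\kappa)I((1-\delta)\mathbf 1)\ge(1-\delta)\mathbf 1,\qquad I(0)\ge\kappa\mathbf 1.
\end{gathered} \tag{16}
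$$

Given $p$, put $r=\delta+d(p)$ and $s=\min(r,1)$. Then $(1-s)\mathbf 1\le p^+\le(1+r)\mathbf 1$ and $\delta\le s\le r$. Monotonicity and (16) yield

$$I(p)\le\frac{1+r}{1+\delta}\,I((1+\delta)\mathbf 1)\le(1-\kappa)(1+r)\mathbf 1$$

and

$$(1-\kappa)I(p)\ge(1-\kappa)\frac{1-s}{1-\delta}\,I((1-\delta)\mathbf 1)\ge(1-s)\mathbf 1.$$

The first bound gives $I_i(p)-1\le(1-\kappa)r$. The second, together with $I_i(p)\ge I_i(0)\ge\kappa$, gives

$$1-I_i(p)\le s-\kappa I_i(p)\le s-\kappa^2\le(1-\kappa^2)r.$$

With $c=\kappa^2$, we obtain $\|I(p)-\mathbf 1\|_\infty\le(1-c)r\le\delta+(1-c)d(p)$, which is (8). $\square$

## APPENDIX B
## PROOF OF LEMMA 2

By (8), $I$ grows at most linearly. With (4) and (5), this makes each $p(n)$, $q(n)$, and $z(n)$ square integrable, so $V(n)$ is integrable. Below, we omit the time index when it equals $n$.

By (7), $d(p)^2\le2d(q)^2+2\|z\|^2\le2V/c$. Since $\|p\|\le\sqrt K\,(2+d(p))$, it follows that $1+\|p\|^2\le(9K/c)(1+V)$. Thus (11) holds with

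$$C=\frac{9K}{c}\big(1+2K_2+4K_3^2\big).$$

Convexity of $d$, followed by (8) and (7), gives

$$d(q(n+1))\le(1-\alpha)d(q)+\alpha(1-c)d(p)\le(1-c\alpha)\,d(q)+c\alpha\,\frac{\|z\|}{c}.$$

The right-hand side is a convex combination. Squaring and multiplying by $c$, we get

$$c\,d(q(n+1))^2\le(1-c\alpha)\,c\,d(q)^2+\alpha\|z\|^2. \tag{17}$$

Since $E_n[w]=0$ and $\|\cdot\|^2$ is convex,

$$
\begin{aligned}
E_n[\|z(n+1)\|^2]&=\|(1-\alpha)z+\alpha g\|^2+\alpha^2E_n[\|w\|^2]\\
&\le(1-\alpha)\|z\|^2+\alpha\|g\|^2+\alpha^2E_n[\|w\|^2].
\end{aligned} \tag{18}
$$

Add twice (18) to (17). The coefficient of $\|z\|^2$ becomes $2-\alpha$, which is at most $2(1-c\alpha)$ because $c\le1/2$. Hence, by (4) and (5),

$$E_n[V(n+1)]\le(1-c\alpha)V+\big(4K_3^2\alpha\beta^2+2K_2\alpha^2\big)(1+\|p\|^2).$$

The last term is at most $C\rho(1+V)$, which proves (12). $\square$

## APPENDIX C
## PROOF OF THEOREM 1

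Fix $\delta$. Since $\alpha(n)\to0$, Lemma 2 applies from some time $N$ on. We use the normalization of Robbins and Siegmund [14]. By (13), $\sum\rho(n)<\infty$, so the products $\pi(n)=\prod_{k\ge n}(1+C\rho(k))$ are finite and decrease to $1$. Put $U(n)=\pi(n)(1+V(n))$. From (12),

$$
\begin{aligned}
E_n[U(n+1)]&\le\pi(n+1)\big[(1+C\rho(n))(1+V(n))-c\alpha(n)V(n)\big]\\
&\le U(n)-c\alpha(n)V(n).
\end{aligned}
$$

Thus $U(n)$ is a nonnegative supermartingale. It converges with probability one, and so does $V(n)$. Taking expectations and summing gives

$$c\,E\Big[\sum_{n\ge N}\alpha(n)V(n)\Big]\le E[U(N)]<\infty.$$

Since $\sum\alpha(n)=\infty$, the limit of $V(n)$ is zero with probability one. By (11), $\limsup_n\|p(n)-\mathbf 1\|_\infty\le\delta$ with probability one. Taking $\delta=1/2,1/3,\dots$ completes the proof. $\square$

## APPENDIX D
## PROOF OF THEOREM 2

Fix $\delta$, put $a=c/(4C)<1$, and suppose first that $\alpha^*\le a$. Choose $N$ so that the bounds on $\alpha(n)$ and $\beta(n)$ hold for $n\ge N$. For such $n$,

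$$C\rho(n)\le2C\alpha^*\alpha(n)=\frac{c\alpha(n)}{2}\cdot\frac{\alpha^*}{a}\le\frac{c\alpha(n)}{2}.$$

Taking expectations in (12) therefore gives

$$E[V(n+1)]-\frac{\alpha^*}{a}\le\Big(1-\frac{c\alpha(n)}{2}\Big)\Big(E[V(n)]-\frac{\alpha^*}{a}\Big).$$

The factors $1-c\alpha(n)/2$ are positive, and their product tends to zero because $\sum\alpha(n)=\infty$. Hence

$$\limsup_{n\to\infty}E[V(n)]\le\frac{\alpha^*}{a}. \tag{19}$$

For part a), take $\delta=\min\{1/2,\;\epsilon/(2\sqrt K)\}$. If $\|p(n)-\mathbf 1\|\ge\epsilon$, then $d(p(n))\ge\delta$, so $V(n)\ge c\delta^2/2$ by (11). Markov's inequality and (19) give (14) with

$$K_8=\frac{2}{a\,c\,\delta^2}.$$

If instead $\alpha^*>a$, then $K_8\alpha^*>1$, and (14) holds trivially.

For part b), take $\delta=1/2$ and $\alpha_0=a$. Then (11) and (19) give (15) with $K_7=2C$. $\square$

## REFERENCES

[1] G. J. Foschini and Z. Miljanic, "A simple distributed autonomous power control algorithm and its convergence," *IEEE Trans. Veh. Technol.*, vol. 42, no. 4, pp. 641–646, 1993.

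[2] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, pp. 1341–1347, 1995.

[3] S. Ulukus and R. D. Yates, "Stochastic power control for cellular radio systems," *IEEE Trans. Commun.*, vol. 46, no. 6, pp. 784–798, 1998.

[4] J. Luo, S. Ulukus, and A. Ephremides, "Standard and quasi-standard stochastic power control algorithms," *IEEE Trans. Inf. Theory*, vol. 51, no. 7, 2005.

[5] H. J. Kushner and G. G. Yin, *Stochastic Approximation Algorithms and Applications*. New York: Springer-Verlag, 1997.

[6] V. S. Borkar and S. P. Meyn, "The O.D.E. method for convergence of stochastic approximation and reinforcement learning," *SIAM J. Control Optim.*, vol. 38, pp. 447–469, 2000.

[7] H. R. Feyzmahdavian, M. Johansson, and T. Charalambous, "Contractive interference functions and rates of convergence of distributed power control laws," arXiv:1201.3740, 2012.

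[8] J. N. Tsitsiklis, "Asynchronous stochastic approximation and Q-learning," *Mach. Learn.*, vol. 16, pp. 185–202, 1994.

[9] Z. Chen, S. T. Maguluri, S. Shakkottai, and K. Shanmugam, "Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes," in *Advances in Neural Information Processing Systems*, vol. 33, 2020.

[10] H. H. Nguyen, Q. Nguyen, A. D. Nguyen, and S. T. Maguluri, "Almost sure convergence of nonlinear stochastic approximation: An interplay of noise and step size," arXiv:2602.10580, 2026.

[11] M. Bravo and R. Cominetti, "Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds," *SIAM J. Control Optim.*, vol. 62, 2024.

[12] S. Chandak, "Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach," arXiv:2607.17595, 2026.

[13] D. Williams, *Probability with Martingales*. Cambridge, U.K.: Cambridge Univ. Press, 1991, ch. 11.

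[14] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, J. S. Rustagi, Ed. New York: Academic, 1971, pp. 233–257.
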